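# Off-manifold noise is free for regression but not for testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression functions $f=g\circ\pi_{\mathcal M}$, where $\pi_{\mathcal M}$ projects onto an unknown $d$-dimensional manifold in $\mathbb R^D$ and $g$ is $\alpha$-Hölder. Cloninger and Klock showed that ReLU nets learn such functions at the $d$-dimensional rate, even if the covariates fill a thick tube around $\mathcal M$. We ask whether the same holds for detecting $f$, or for measuring the error of a trained net. For a known covariate distribution, we determine the minimax rate in terms of the sample size $N$ and the distance $\sigma$ between the covariates and $\mathcal M$. The rate is sharp up to constants, except for a logarithmic gap in one critical case. For $C^2$ manifolds, the $d$-dimensional testing rate persists exactly when $\sigma\lesssim N^{-4/(3(4\alpha+d))}$. For $\sigma$ of order one, $d$ is replaced by $\min\{D,2d\}$, and for $C^\beta$ manifolds by $\min\{D,d\beta/(\beta-1)\}$. Detection can thus be as hard as learning, in which case no confidence set reflects the adaptivity of ReLU nets to the intrinsic dimension.

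**Keywords:** noisy manifold models, minimax testing, intrinsic dimension, adaptive confidence sets, local nondeterminism

## 1 Introduction

Testing is usually cheaper than estimation. From $N$ samples, an $\alpha$-Hölder function of $d$ variables can be estimated with $L_2$ error $N^{-\alpha/(2\alpha+d)}$, but it can be detected once its norm exceeds $N^{-2\alpha/(4\alpha+d)}$ [11]. This gap makes adaptive confidence sets possible [16]. It also allows one to measure how much can be learned before there are enough data to learn it [14]. Both rates carry over to data lying exactly on a $d$-dimensional manifold; see [3, 8] for testing.

Cloninger and Klock [9] relaxed the exact manifold assumption. They let the covariates fill a tube around a manifold $\mathcal M$ and require only

$$f(x)=g(\pi_{\mathcal M}(x)),\tag{1}$$

where $\pi_{\mathcal M}$ is the nearest-point projection. Empirical risk minimizers over ReLU nets still attain the $d$-dimensional estimation rate, up to logarithms. For regression, neither the tube nor ignorance of $\mathcal M$ changes the exponent.

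### 1.1 Main goals

We ask how far the covariates may leave the manifold before the $d$-dimensional *testing* rate is lost, and what replaces it. Our basic task is to estimate the error $\|f-\Phi\|$ of a given predictor $\Phi$. Signal detection is the case $\Phi=0$.

### 1.2 Motivating examples

**Validating a trained net.** Held-out squared loss estimates $\|f-\Phi\|^2$ plus an unknown noise variance. To decide whether further training can help, one must separate the two.

**Certifying function complexity.** The dimension in (1) is a property of $f$, and unlabeled data need not reveal it. A net may converge quickly because $f$ factors through a curve rather than a surface. One would like to confirm this from data.

### 1.3 Contributions

Let $\mathcal M$ be of class $C^\beta$ with $\beta\ge2$, and put $\gamma=\beta-1$ and $k=D-d$. Suppose the support of the covariates is at Hausdorff distance $O(\sigma)$ from $\mathcal M$. We show that the minimax rate is

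$$\rho_N=N^{-\frac{2\alpha}{4\alpha+d}}\ \vee\ \left[\left(\frac{\sigma^{k(2-1/\beta)}}{N^2}\right)^{\frac{\alpha}{4\alpha+D}}\wedge\left(\frac{\sigma^{d/\gamma}}{N^2}\right)^{\frac{\alpha}{4\alpha+d+d/\gamma}}\right].\tag{2}$$

Our bounds match up to constants if $\gamma k\ne d$, and up to a power of $\log N$ otherwise. Two consequences stand out.

- Let $\delta_0=N^{-2/(4\alpha+d)}$ be the classical testing bandwidth. The $d$-dimensional rate holds if and only if $\sigma\lesssim\delta_0^{\beta/(2\beta-1)}$.
- For $\sigma=1$, the rate is $N^{-2\alpha/(4\alpha+d_*)}$, where
$$d_*=\min\Big\{D,\ \frac{\beta}{\beta-1}\,d\Big\}.$$
The setting of [9] is $\beta=2$. There $\rho_N$ equals the estimation rate whenever $D\ge2d$.

For example, a $C^2$ curve in $\mathbb R^3$ with a Lipschitz link has three regimes.

| Noise level | Testing rate | Estimation rate |
|---|---|---|
| $\sigma\le N^{-4/15}$ | $N^{-2/5}$ | $N^{-1/3}$ |
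| $N^{-4/15}\le\sigma\le N^{-2/11}$ | $\sigma^{3/7}N^{-2/7}$ | $N^{-1/3}$ |
| $N^{-2/11}\le\sigma\le1$ | $\sigma^{1/6}N^{-1/3}$ | $N^{-1/3}$ |

We also derive rates for testing the intrinsic dimension, for confidence sets, and for estimating $\|f\|^2$.

### 1.4 Related work

Estimation under (1) is studied in [9] and by Wu and Maggioni [17, 18]. We know of no earlier testing rates for this model. The closest results concern two-sample testing. Arias-Castro, Pelletier and Saligrama [3] obtain the intrinsic rate on supports of low dimension. Cheng and Xie [8] show that kernel tests retain it under Gaussian noise smaller than the bandwidth $\delta_0$. Our sampling model differs from theirs. In it we identify the exact tolerance, which is at least $\delta_0^{2/3}$, and the rate beyond it.

Testing is also known to be as hard as estimation in some sparse and low-rank models [7, 12]. Our upper bound combines chi-square and scan statistics, as is common there. The passage from risk estimation to confidence balls follows [16].

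The lower bound starts from Ingster's second moment method [11]. Hiding a signal along an unpredictable path is an idea of Arias-Castro, Candès, Helgason and Zeitouni [2], building on [4]. Our moment recursion is modeled on the local nondeterminism arguments of Berman [5] and Pitt [15]. We apply these ideas to the normal spaces of a random manifold confined to a tube.

### 1.5 Organization of the paper

Section 2 collects preliminaries, Section 3 states the main theorems, and Section 4 gives their implications. Sections 5 and 6 contain the proofs. Two geometric lemmas are proved in the Appendix.

### 1.6 General notation

We fix $1\le d<D$, $\alpha\in(0,1]$, $\beta\ge2$, $q\in(0,1)$ and $\tau,L,\Lambda>0$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these and on an error probability $\varepsilon\in(0,1)$. They never depend on $N$, $\sigma$ or the covariate distribution $\mu$.

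We write $|\cdot|$ for the Euclidean norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$; for matrices, $\|\cdot\|$ is the operator norm. The Hausdorff distance is $d_H$. For integer $\beta$, the class $C^\beta$ requires Lipschitz derivatives of order $\beta-1$.

## 2 Preliminaries

### 2.1 Differential geometry and covering numbers

Let $T_v$ be the tangent space of $\mathcal M$ at $v$, and $P_v$ the orthogonal projector onto it. The local reach $\tau_{\mathcal M}(v)$ is the distance from $v$ to the set of points having several nearest points in $\mathcal M$. It is 1-Lipschitz, and its infimum is the reach. For $p<1$, set

$$\mathcal M(p)=\{v+u:\ v\in\mathcal M,\ P_vu=0,\ |u|<p\,\tau_{\mathcal M}(v)\}.$$

On this tube, $\pi_{\mathcal M}(v+u)=v$ and $\pi_{\mathcal M}$ is $(1-p)^{-1}$-Lipschitz [9, Lemmas 1 and 2].

**Definition 1.** A compact connected submanifold $\mathcal M\subset[0,1]^D$ of positive dimension and without boundary is *admissible* if it satisfies two conditions.

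- Its reach is at least $\tau$.
- For each $v\in\mathcal M$, it coincides in the ball $B_{\tau/4}(v)$ with a graph $\{v+u+\psi_v(u):u\in T_v\}$, where $\psi_v:T_v\to T_v^\perp$ and $\|\psi_v\|_{C^\beta}\le\Lambda$.

Similar classes are used in [1]. For $\beta=2$ and large $\Lambda$, the second condition follows from the first. On an admissible manifold of dimension $j$, the map $v\mapsto P_v$ is $O(1)$-Lipschitz, and the manifold meets $O(\delta^{-j})$ cubes of a grid of mesh $\delta\le1$.

Let $\Delta(\mathcal M,\mathcal M')$ be the Hausdorff distance between the sets $\{(v,P_v)\}$ and $\{(v',P'_{v'})\}$ in the metric $|v-v'|+\|P-P'\|$.

**Lemma 2.** Consider admissible manifolds of a fixed dimension $j$.

(a) We have $\Delta(\mathcal M,\mathcal M')\lesssim d_H(\mathcal M,\mathcal M')^{1-1/\beta}$.

(b) For $\eta\le1$, every family of such manifolds contains an $\eta$-net for $\Delta$ of log-cardinality $O(\eta^{-j/\gamma})$.

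**Lemma 3.** Let $\mathcal M,\mathcal M'$ be admissible with $\Delta(\mathcal M,\mathcal M')\le\eta$. For $x,\tilde x\in\mathcal M(q)\cap\mathcal M'(q)\cap[0,1]^D$,

$$|\pi_{\mathcal M}x-\pi_{\mathcal M'}x|\lesssim\eta,\qquad |\pi_{\mathcal M}x-\pi_{\mathcal M}\tilde x|\lesssim|\pi_{\mathcal M'}x-\pi_{\mathcal M'}\tilde x|+\eta|x-\tilde x|.$$

We also use the Kolmogorov–Tikhomirov theorem [13]: a bounded subset of $C^s([0,1]^j)$ has uniform $\eta$-nets of log-cardinality $O(\eta^{-j/s})$.

### 2.2 Concentration

We use two standard bounds for independent variables $W_i$ [6, Chapter 2]. Each holds with probability at least $1-2e^{-u}$.

- If the $W_i$ are centered with sub-Gaussian norms $s_i$, then $|\sum W_i|\lesssim(u\sum s_i^2)^{1/2}$.
- (Bernstein) If $\sum\mathbb E|W_i|^l\le l!\,v\,b^{l-2}$ for all $l\ge2$, then $|\sum(W_i-\mathbb EW_i)|\lesssim\sqrt{vu}+bu$.

## 3 Minimax theory

Let $\mu$ be a known probability measure with support $\mathcal A\subset[0,1]^D$, and let $\sigma\in(0,1]$. Call an admissible manifold *feasible* if

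$$\mathcal A\subset\mathcal M(q)\qquad\text{and}\qquad d_H(\mathcal A,\mathcal M)\le\sqrt D\,\sigma.$$

**Model.** For $0\le j\le d$, the class $\mathcal F_j=\mathcal F_j(\mu,\sigma)$ consists of the constants in $[-1,1]$ and the functions $g\circ\pi_{\mathcal M}$ on $\mathcal A$. Here $\mathcal M$ is feasible with dimension at most $j$, and $g:\mathcal M\to[-1,1]$ satisfies $|g(v)-g(v')|\le L|v-v'|^\alpha$. We observe $N$ independent copies of $(X,Y)$, where

$$X\sim\mu,\qquad Y=f(X)+\zeta,\qquad \mathbb E[\zeta\mid X]=0,\qquad \mathbb E[e^{\zeta^2/8}\mid X]\le2.$$

The noise law is otherwise unknown. Standard Gaussian noise and labels $Y\in\{-1,1\}$ are both allowed.

For $\sigma=1$ the Hausdorff condition is void. Geodesic and Euclidean distances are comparable on admissible manifolds, so $\beta=2$ and $\sigma=1$ give the setting of Model 1 in [9], with a uniform bound on the reach.

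### 3.1 Upper bound

**Theorem 4.** For every $\mu$, $\sigma$ and measurable $\Phi:\mathcal A\to[-1,1]$, there is a randomized statistic $\hat E$ such that, for all $f\in\mathcal F_d$, with probability at least $1-\varepsilon$,

$$\big|\hat E-\|f-\Phi\|\big|\lesssim\rho_N.$$

**Proof sketch.** Suppose $f$ is nearly piecewise constant on one of $e^u$ partitions with $K\ge u$ cells. Estimating $f$ costs $(K+u)/N$ in squared error, whereas testing costs $\sqrt{Ku}/N$. Only the latter is sensitive to $u$.

The covariates determine the normal spaces up to an angle $\sigma^{1-1/\beta}$. The ends of a normal fiber are therefore uncertain by $\sigma^{2-1/\beta}$. Once this exceeds the bandwidth, we either cut the fibers into shorter pieces, increasing $K$, or scan over manifolds, increasing $u$. These choices give the two terms in the bracket of (2).

### 3.2 Lower bound

Put $\ell_N=1$ if $\gamma k\ne d$ and $\ell_N=(\log N)^{k+1}$ otherwise. Let $\underline\rho_N=\ell_N^{-1/4}\rho_N$.

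**Theorem 5.** Let $\tau$ be sufficiently small and $\Lambda$ sufficiently large in terms of $D,\beta,q$. For every $\sigma\in(0,1]$ there is a covariate distribution $\mu_\sigma$ with the following property. For $N\gtrsim1$, some prior on

$$\{f\in\mathcal F_d:\ \operatorname{dist}(f,\mathcal F_{d-1})\gtrsim\underline\rho_N\}$$

gives a law of $N$ observations with labels in $\{-1,1\}$ that is within total variation distance $\varepsilon$ of the law under $f=0$.

In particular, no test distinguishes $f=0$ from $\|f\|\ge c\underline\rho_N$ with sum of error probabilities below $1-\varepsilon$.

**Proof sketch.** We draw a random manifold and put random signs on thin bundles of its normal fibers. Two independent draws correlate substantially only where their fibers are nearly parallel. The manifold has independent oscillations at many scales, so alignment at several points says little about alignment at another. This controls every moment of the size of the aligned region.

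## 4 Implications for statistical inference

Write $r_N(j)=N^{-\alpha/(2\alpha+j)}$. The upper bounds below hold for every $\mu$. The lower bounds refer to the setting of Theorem 5.

### 4.1 Testing the intrinsic dimension

**Corollary 6.** Let $0\le j<d$. Consider testing $f\in\mathcal F_j$ against $f\in\mathcal F_d$ with $\operatorname{dist}(f,\mathcal F_j)\ge\rho$. Both error probabilities can be made at most $\varepsilon$ if $\rho\ge C(\rho_N\vee r_N(j))$. Their sum is at least $1-\varepsilon$ if $\rho\le c\underline\rho_N$.

Up to $\ell_N$, the bounds match for every $\sigma$ if $j=0$, and for $\sigma=1$ whenever $d_*\ge2j$.

### 4.2 Confidence sets and signal strength

**Corollary 7.** There is a confidence ball with coverage $1-\varepsilon$ on $\mathcal F_d$ such that, for every $j\le d$ and $f\in\mathcal F_j$, its radius is $O(r_N(j)\vee\rho_N)$ with probability at least $1-\varepsilon$. Conversely, under $f=0$, every confidence set with this coverage has diameter $\gtrsim\underline\rho_N$ with probability at least $1-3\varepsilon$.

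For $\sigma=1$, confidence sets can thus adapt to dimension $j$ if and only if $2j\ge d_*$. If also $\beta=2$ and $D\ge2d$, they adapt to no dimension below $d$.

**Corollary 8.** Over $\mathcal F_d$, the quantity $\|f\|^2$ can be estimated with error $O(N^{-1/2}+\rho_N^2)$ with probability at least $1-\varepsilon$. No estimator has error $o(N^{-1/2}+\underline\rho_N^2)$ uniformly in probability.

For binary labels, $1-\|f\|^2$ is the best achievable squared loss. At $\sigma=1$ it is estimable at rate $N^{-1/2}$ if and only if $4\alpha\ge d_*$.

### 4.3 Statistical context and limitations

**Known covariate distribution.** This assumption idealizes abundant unlabeled data. It strengthens Theorem 5, but we do not claim Theorem 4 without it. We also do not optimize the dependence of constants on $D$ or the cost of scanning over manifolds.

**Known noise variance.** If $\zeta\sim\mathcal N(0,1)$ is known, the detection rate becomes $\rho_N\wedge N^{-1/4}$, up to $\ell_N$. Indeed, $N^{-1}\sum(Y_i-\Phi(X_i))^2-1$ estimates $\|f-\Phi\|^2$ within $O(N^{-1/2})$. The matching lower bound is noted at the end of Section 5.

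## 5 Proofs for Section 3

Define

$$\Gamma(\delta)=\delta^{-d}\left[1\vee\left(\Big(\frac{\sigma^{2-1/\beta}}{\delta}\Big)^k\wedge\Big(\frac\sigma\delta\Big)^{d/\gamma}\right)\right].$$

From now on, $\delta$ is the solution of $N^2\delta^{4\alpha}=\Gamma(\delta)$, so that $\rho_N=\delta^\alpha$. Since $\delta^{-d}\le\Gamma(\delta)\le\delta^{-2d}$,

$$N^{-2/(4\alpha+d)}\le\delta\le N^{-1/(2\alpha+d)}.\tag{3}$$

### 5.1 Proof of Theorem 4

For a partition $\Pi$ of $\mathcal A$, let $\Pi f$ be the function that replaces $f$ by its $\mu$-average on each cell.

**Lemma 9.** There are numbers $1\le u\le K$ with $K\ge\delta^{-d}$ and $Ku\lesssim\Gamma(\delta)$, and at most $e^u$ partitions with at most $K$ cells each, such that every $f\in\mathcal F_d$ satisfies $\|f-\Pi f\|\lesssim\delta^\alpha$ for one of them.

*Proof.* Let $\mathcal M'$ be feasible of dimension $j\le d$, and let $\eta\in(0,1]$. Place two points in the same cell if they lie in the same grid cube of side $\delta/\eta$ and their projections onto $\mathcal M'$ lie in the same grid cube of side $\delta$.

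The points projecting into one cube lie within $O(\delta)$ of a $(D-j)$-dimensional disc of radius $\sqrt D\sigma$. The number of cells is thus at most a constant times

$$\delta^{-j}(1\vee\sigma\eta/\delta)^{D-j}\le\delta^{-d}(1\vee\sigma\eta/\delta)^k.$$

If $\mathcal M$ is feasible and $\Delta(\mathcal M,\mathcal M')\lesssim\eta$, Lemma 3 shows that $g\circ\pi_{\mathcal M}$ varies by $O(\delta^\alpha)$ on each cell. This gives two constructions.

First, take $\eta=\sigma^{1-1/\beta}$ and one feasible manifold of each dimension that occurs. This suffices by Lemma 2(a), because feasible manifolds are within Hausdorff distance $2\sqrt D\sigma$ of each other. We obtain $u\lesssim1$ and $K\lesssim\delta^{-d}(1\vee\sigma^{2-1/\beta}/\delta)^k$.

Second, if $\delta\le\sigma$, take $\eta=\delta/\sigma$ and the nets of Lemma 2(b). We obtain $K\lesssim\delta^{-d}$ and $u\lesssim(\sigma/\delta)^{d/\gamma}\le\delta^{-d}$.

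Use the better construction, add the trivial partition, and enlarge $K$ if necessary. ∎

Put $e=f-\Phi$ and $R_i=Y_i-\Phi(X_i)$. The next estimate must hold for large $u$, even when most cells are empty.

**Lemma 10.** Suppose the sample size is Poisson with mean $n$. Let $\Pi$ have at most $K$ cells, let $1\le u\le K$, and put $\theta=\|\Pi e\|^2$. Some statistic $\hat\theta_\Pi$ satisfies

$$|\hat\theta_\Pi-\theta|\lesssim\sqrt{\theta u/n}+\sqrt{Ku}/n$$

with probability at least $1-8e^{-u}$.

*Proof.* Let cell $c$ have mass $p_c$, and let $e_c$ be the average of $e$ on it. Then $\theta=\sum p_ce_c^2$. Discarding cells with $p_c<\sqrt{u/K}/n$ changes $\theta$ by at most $4\sqrt{Ku}/n$.

For each remaining cell, put $m_c=1\vee\lfloor np_c/4\rfloor$. Let $I_c$ indicate that it contains at least $2m_c$ observations, and put $\nu_c=\mathbb EI_c$. Regard its residuals as the start of an infinite i.i.d. sequence independent of the cell count. Let $U_c$ and $V_c$ be the averages of the first $m_c$ and the next $m_c$ terms. The variables

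$$Z_c=p_cI_cU_cV_c/\nu_c$$

are observable and independent, with means $p_ce_c^2$. Set $\hat\theta_\Pi=\sum Z_c$.

If $np_c<8$, then $m_c=1$ and $\nu_c\gtrsim(np_c)^2$. Hence, for $l\ge2$,

$$\mathbb E|Z_c|^l\le l!\,\nu_c(Cp_c/\nu_c)^l\le l!\,\frac{C'}{n^2}\left(\frac{C'\sqrt{K/u}}{n}\right)^{l-2}.$$

By Bernstein's inequality, these cells contribute an error $O(\sqrt{Ku}/n)$.

If $np_c\ge8$, then $m_c\ge np_c/8$ and $1-\nu_c\le\exp(-np_c/8)$. With $\bar U_c=U_c-e_c$ and $\bar V_c=V_c-e_c$,

$$Z_c-p_ce_c^2=\frac{p_cI_c}{\nu_c}e_c(\bar U_c+\bar V_c)+\frac{p_cI_c}{\nu_c}\bar U_c\bar V_c+p_ce_c^2\Big(\frac{I_c}{\nu_c}-1\Big).$$

All three terms are centered. The first has squared sub-Gaussian norm $O(p_ce_c^2/n)$. The second has sub-exponential norm $O(p_c/m_c)=O(1/n)$. So does the third, because $\mathbb E\exp(np_c(1-I_c)/8)\le2$. Applying Section 2.2 to the three sums proves the claim. ∎

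**Proposition 11.** With $u$ from Lemma 9, some statistic $\hat S$ satisfies, for all $f\in\mathcal F_d$ and with probability at least $1-\varepsilon$,

$$\big|\hat S-\|e\|^2\big|\lesssim\rho_N^2+\|e\|\sqrt{u/N}.$$

*Proof.* We may assume $N$ is large. Compute each $\hat\theta_\Pi$ from the first $N'$ observations, where $N'$ is Poisson with mean $N/2$. The event $N'>N$ has probability at most $\varepsilon/2$.

For each partition put $w=\Pi\Phi-\Phi$ and $b=f-\Pi f$. Then $e=\Pi e+w+b$, and $w,b$ are orthogonal to $\Pi e$. Therefore

$$S_\Pi:=\|\Pi e\|^2+2\langle e,w\rangle-\|w\|^2=\|e\|^2-\|b\|^2.$$

Estimate this by

$$\hat S_\Pi=\hat\theta_\Pi+\frac2N\sum_{i=1}^NR_iw(X_i)-\|w\|^2.$$

Apply Lemma 10 and Bernstein's inequality with $u$ and $K$ increased by $\log(20/\varepsilon)$, and take a union bound. Since $\|w\|\le\|e\|+\|b\|$ and $u/N\le\sqrt{Ku}/N\lesssim\rho_N^2$, all partitions satisfy

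$$|\hat S_\Pi-S_\Pi|\le C(\|e\|+\|b\|)\sqrt{u/N}+C\rho_N^2\le\|b\|^2+C'\big(\|e\|\sqrt{u/N}+\rho_N^2\big).$$

Take $\hat S=\max_\Pi\hat S_\Pi$. The display gives the required upper bound for every $\Pi$. The partition with $\|b\|\lesssim\rho_N$ gives the lower bound. ∎

**Proof of Theorem 4.** Put $\hat E=\sqrt{\hat S\vee0}$. Proposition 11 gives $|\hat E^2-\|e\|^2|\lesssim\rho_N^2+\rho_N\|e\|$. If $\|e\|\le\rho_N$, then $\hat E\lesssim\rho_N$. Otherwise, divide by $\hat E+\|e\|$. ∎

### 5.2 Proof of Theorem 5

We first record an entropy bound.

**Lemma 12.** For $\eta\le1/2$, the class $\mathcal F_j$ contains a uniform $\eta^\alpha$-net of log-cardinality $O(\eta^{-j}+\log(1/\eta))$.

*Proof.* In each dimension, take an $\eta$-net of feasible manifolds from Lemma 2(b). Extend $g$ to $\mathbb R^D$ with the same Hölder constant and range. By Lemma 3, $g\circ\pi_{\mathcal M}$ is within $O(\eta^\alpha)$ of $g\circ\pi_{\mathcal M'}$ for some $\mathcal M'$ in the net. Apply the Kolmogorov–Tikhomirov theorem in $O(1)$ charts of $\mathcal M'$, and discretize the constants. Finally, move the centers into $\mathcal F_j$ and rescale $\eta$. ∎

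We construct the prior in enlarged coordinates $x=(y,t)\in\mathbb R^d\times\mathbb R^k$. A fixed contraction and translation then place everything in $[0,1]^D$. They also turn a bound $d_H=O(\sigma)$ into $d_H\le\sqrt D\sigma$, and change only constants.

**The covariates.** Fix a smooth embedded $d$-sphere $\mathcal M_0$ of reach at least $8D/q$ that coincides with $\mathbb R^d\times\{0\}$ in $[-9,9]^D$. Fix a smooth probability density $\varrho$ on $\mathbb R^k$ supported in $[-1,1]^k$. Let $\mu_\sigma$ be the equal mixture of:

- the law of $(y,\sigma w)$, with $y$ uniform on $[-1,1]^d$ and $w\sim\varrho$ independent;
- the uniform law on $\mathcal M_0\setminus([-1,1]^d\times\{0\})$.

The signal will live in the box $\mathcal Q=[-1,1]^d\times[-\sigma,\sigma]^k$.

**The manifolds.** For a small constant $c_0$, consider smooth maps $h:\mathbb R^d\to\mathbb R^k$ supported in $[-3,3]^d$ with

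$$\|h\|_{C^\beta}\le c_0,\qquad\|h\|_\infty\le c_0\sigma,\qquad\|\nabla^nh\|_\infty\le C_n\delta^{2-n}\quad(n\ge2).\tag{4}$$

Let $\chi$ be smooth, equal to one on $[-1,1]^k$ and supported in $[-2,2]^k$. Let $\mathcal M_h$ be the image of $\mathcal M_0$ under $(y,t)\mapsto(y,t+\chi(t)h(y))$.

This map is $O(c_0)$-close to the identity in $C^\beta$. A sufficiently small $C^2$ perturbation of the identity reduces the reach by at most half [10, Theorem 4.19], so $\mathcal M_h$ has reach at least $4D/q$. The inverse function theorem gives uniform $C^\beta$ graph bounds. Moreover, $d_H(\mathcal A,\mathcal M_h)\le2D\sigma$. Thus $\mathcal A\subset\mathcal M_h(q)$, and $\mathcal M_h$ is feasible after the contraction.

The normal space through $(s,h(s))$ consists of the points $(\Theta_t(s),t)$, where

$$\Theta_t(s)=s-\nabla h(s)^\top(t-h(s))$$

and $\nabla h\in\mathbb R^{k\times d}$ is the Jacobian. For $t\in[-1,1]^k$, the map $\Theta_t-\mathrm{id}$ has supremum norm and Lipschitz constant at most $1/4$. We may therefore define

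$$s_h(y,t)=\Theta_t^{-1}(y),\qquad B_h(y,t)=\nabla h(s_h(y,t)).$$

The field $B_h$ is $O(c_0)$-Lipschitz in $y$. On $\mathcal Q$, the projection onto $\mathcal M_h$ is $(s_h,h(s_h))$.

**The links.** Choose $m\asymp\delta^{-d}$ disjoint open cubes of side $\delta$ in $[-\frac12,\frac12]^d$, with centers $z_i$. Let $\mathcal T_i$ be the set of $x\in\mathcal Q$ for which $s_h(x)$ lies in the $i$th cube. Set

$$\phi_i(x)=\varphi_i\big((s_h(x)-z_i)/\delta\big)\quad\text{on }\mathcal Q,$$

and $\phi_i=0$ elsewhere. Here $\varphi_i$ has unit $L_2(\mathbb R^d)$ norm and belongs to a fixed finite-dimensional space $\mathcal V\subset C_c^\infty((-\frac12,\frac12)^d)$. Consequently $\|\phi_i\|^2\asymp\delta^d$. We require

$$\int\phi_i(y,t)\,y^\nu\,dy=0\qquad\text{for all }t\in[-\sigma,\sigma]^k\text{ and }|\nu|<k.\tag{5}$$

After substituting $y=\Theta_t(s)$, each integral is a polynomial in $t$ of degree less than $D$, with coefficients linear in $\varphi_i$. Thus (5) imposes a number of linear conditions bounded in terms of $D$. If $\dim\mathcal V$ is larger, a solution exists and can be chosen measurably in $h$.

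For signs $\omega_i$, define

$$g(s,t)=a\chi(t)\sum_i\omega_i\varphi_i\big((s-z_i)/\delta\big),\qquad a=c_1\delta^\alpha\ell_N^{-1/4}.$$

This function is bounded by $O(a)$ and is $O(a/\delta)$-Lipschitz, so it is an allowed link for small $c_1$. Points of $\mathcal A\setminus\mathcal Q$ are at distance at least $1/2$ from its support and move by at most $c_0$ under projection. Hence

$$f=g\circ\pi_{\mathcal M_h}=a\sum_i\omega_i\phi_i\in\mathcal F_d.$$

We now compare the constructions for two maps $h,h'$, marking the second by primes. For $A\in\mathbb R^{k\times d}$, put

$$\Omega(A)=\int_{\mathbb R^d}\frac{|\xi|^k}{(1+|\xi|)^{D+1}}\Big(1+\frac\sigma\delta|A\xi|\Big)^{-k-1}d\xi,\qquad \mathcal I(h,h')=\int_{\mathcal Q}\Omega(B_h-B_{h'})\,d\mu_\sigma.$$

Note that $\Omega\lesssim1$. The quantity $\mathcal I$ measures the region in which the two families of fibers align.

**Lemma 13.** If $h,h'$ satisfy (4), then $\sum_{i,j}\langle\phi_i,\phi'_j\rangle^2\lesssim\delta^d\,\mathcal I(h,h')$.

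*Proof.* Fix $x=(y_0,t_0)\in\mathcal T_i\cap\mathcal T'_j$. Put $s=s_h(x)$, $s'=s_{h'}(x)$ and $A=B_h(x)-B_{h'}(x)$. For $w\in[-1,1]^k$, define

$$F(v,w)=\phi_i(\Theta_{\sigma w}(s)+\delta v,\ \sigma w),$$

and define $F'$ likewise.

By (4), the map $z\mapsto(\Theta_{\sigma w}(s+\delta z)-\Theta_{\sigma w}(s))/\delta$ has uniformly bounded derivatives of each order in $(z,w)$ on bounded sets. Its $z$-derivative is within $1/4$ of the identity, so its inverse has such bounds too. Hence $F$ has uniformly bounded support in $v$ and uniformly bounded derivatives of each order. By (5), its moments in $v$ of order less than $k$ vanish for every $w$.

It follows that the Fourier transform $\hat F(\xi,w)$ in $v$, together with its $w$-derivatives up to order $k+1$, is $O(|\xi|^k(1+|\xi|)^{-D-1})$. The same holds for $F'$.

Both fibers pass through $x$, so

$$\Theta_{\sigma w}(s)-\Theta'_{\sigma w}(s')=-A^\top(\sigma w-t_0).$$

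Plancherel's formula gives

$$|\langle\phi_i,\phi'_j\rangle|\lesssim\delta^d\int\left|\int\varrho(w)\hat F(\xi,w)\overline{\hat F'(\xi,w)}\exp\Big(\mathrm i\,\frac\sigma\delta\,w\cdot A\xi\Big)\,dw\right|d\xi\lesssim\delta^d\,\Omega(A).$$

In the last step we integrated by parts $k+1$ times in $w$.

We also have $|\langle\phi_i,\phi'_j\rangle|\lesssim\mu_\sigma(\mathcal T_i\cap\mathcal T'_j)$. Since $x$ was arbitrary, the two bounds give

$$\langle\phi_i,\phi'_j\rangle^2\lesssim\delta^d\int_{\mathcal T_i\cap\mathcal T'_j}\Omega(B_h-B_{h'})\,d\mu_\sigma.$$

Sum over these disjoint sets. ∎

**Lemma 14.** There is a random $h$ satisfying (4) such that, for every fixed $h'$ satisfying (4) and all $n\ge1$,

$$\mathbb E\,\mathcal I(h,h')^n\le n!\,\kappa^n,\qquad\text{where}\quad\kappa\lesssim\frac{\ell_N}{\delta^d\Gamma(\delta)}.$$

*Proof.* If $\delta\ge\sigma^{2-1/\beta}$, then $\delta^d\Gamma(\delta)=1$ and $h=0$ suffices. Assume otherwise.

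*1. Construction.* Put $j_0=\lceil\log_2\sigma^{-1/\beta}\rceil$ and $J=\lceil\log_2(\sigma/\delta)^{1/\gamma}\rceil\ge j_0$. Define

$$\vartheta_{j_0}=(2^{j_0\gamma}\delta/\sigma)^k,\qquad\vartheta_j=2^{-jd}(2^{j\gamma}\delta/\sigma)^k\quad(j_0<j\le J).$$

Let $S=\sum_j\vartheta_j^{1/(k+1)}$ and $\lambda_j=\vartheta_j^{1/(k+1)}/S$, so that $\sum\lambda_j=1$.

At level $j$, tile $[-2,2)^d$ by dyadic cubes $Q$ of side $2^{-j}$ with centers $z_Q$. Let $\psi\in C_c^\infty((-1,1)^d)$ equal one near $[-\frac12,\frac12]^d$. With independent matrices $Z_Q$ uniform on $[-1,1]^{k\times d}$, set

$$h(s)=\sum_{j=j_0}^Jb_j\sum_{Q\text{ at level }j}\psi(2^j(s-z_Q))\,Z_Q(s-z_Q),\qquad b_j=c_2\lambda_j2^{-j\gamma}.$$

The supports at each level have bounded overlap. Level $j$ therefore has $C^\beta$ norm $O(c_2\lambda_j)$ and $n$th derivatives $O(c_2\lambda_j2^{j(n-\beta)})$. Since $2^{-j_0\beta}\le\sigma$ and $2^J\le2/\delta$, condition (4) holds for small $c_2$.

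*2. Anti-concentration at one point.* Let $A(s,t)=\nabla h(s)-B_{h'}(\Theta_t(s),t)$. This depends on $h$ only through $h(s)$ and $\nabla h(s)$. Changing variables gives

$$\mathcal I(h,h')\lesssim\int_{[-2,2)^d}\int\Omega(A(s,\sigma w))\,\varrho(w)\,dw\,ds.\tag{6}$$

Let $Q$ be the cube at level $j$ containing $s$, and condition on all matrices except $Z_Q$. Then $\nabla h(s)$ equals $b_jZ_Q$ plus a constant, and $\Theta_t(s)$ is $O(b_j)$-Lipschitz in $Z_Q$. Thus $A(s,t)-b_jZ_Q$ is $O(c_0b_j)$-Lipschitz in $Z_Q$.

For small $c_0$, the map $Z_Q\mapsto A(s,t)$ therefore multiplies Frobenius distances by factors between $b_j/2$ and $2b_j$. Its conditional law has density $O(b_j^{-dk})$ and is supported in a ball of radius $O(b_j)$. Integrating out $(d-1)k$ coordinates shows that $A(s,t)\xi$ has density $O((b_j|\xi|)^{-k})$. Consequently,

$$\mathbb E\big[\Omega(A(s,t))\mid Z_{Q'},\,Q'\ne Q\big]\lesssim\Big(\frac{\delta}{\sigma b_j}\Big)^k.\tag{7}$$

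*3. Moments.* Expand the $n$th power of the integral in (6) as an integral over $(s_1,w_1),\dots,(s_n,w_n)$. Put $r=\min_{i<n}|s_n-s_i|_\infty$, with $r=\infty$ if $n=1$.

Let $j\in[j_0,J]$ be the smallest level with $2^{1-j}\le r$, and let $Q$ be the cube at that level containing $s_n$. Its term in $h$ vanishes near $s_1,\dots,s_{n-1}$. The first $n-1$ factors thus do not depend on $Z_Q$, and (7) applies to the last factor. If no such level exists, we use $\Omega\lesssim1$.

The set of $s_n$ assigned to $j_0$ has volume $O(1)$. The set assigned to $j>j_0$ has volume $O(n2^{-jd})$, and the remaining set has volume $O(n2^{-Jd})$. Integrating out $(s_n,w_n)$ therefore costs a factor at most

$$Cn\Big(2^{-Jd}+\sum_j\lambda_j^{-k}\vartheta_j\Big)=Cn\,(2^{-Jd}+S^{k+1}).$$

Induction proves the moment bound with $\kappa\lesssim2^{-Jd}+S^{k+1}$.

*4. The size of $\kappa$.* We have $\vartheta_{j_0}\lesssim(\delta/\sigma^{2-1/\beta})^k$ and $2^{-Jd}\le(\delta/\sigma)^{d/\gamma}$. The larger of these two bounds equals $1/(\delta^d\Gamma(\delta))$.

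The terms $\vartheta_j$ with $j>j_0$ form a geometric sequence of ratio $2^{\gamma k-d}$. Its first term is $O(\vartheta_{j_0})$ and its last is $O(2^{-Jd})$. If $\gamma k\ne d$, this gives $S^{k+1}\lesssim\vartheta_{j_0}+2^{-Jd}$. If $\gamma k=d$, we lose a factor $(J+1)^{k+1}\lesssim\ell_N$, by (3). ∎

**Proof of Theorem 5.** Draw $h$ from Lemma 14 and draw independent uniform signs $\omega_i$. The likelihood ratio of one observation with respect to $f=0$ is $1+Yf(X)$. For two independent draws $f,f'$, the chi-square divergence of the mixture therefore satisfies

$$1+\chi^2=\mathbb E(1+\langle f,f'\rangle)^N\le\mathbb E\exp(\omega^\top G\omega'),\qquad G_{ij}=Na^2\langle\phi_i,\phi'_j\rangle.$$

Each family of bumps is orthogonal, so $\|G\|\lesssim Na^2\delta^d\le c_1^2$ by (3). We may thus assume $\|G\|\le1/2$.

Since $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard Gaussian vector increases the expectation. Conditionally on $h,h'$, it is at most

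$$\det(I-G^\top G)^{-1/2}\le\exp\Big(\sum_{i,j}G_{ij}^2\Big).$$

Lemmas 13 and 14, together with $N^2a^4\delta^d\kappa\lesssim c_1^4$, now give

$$1+\chi^2\le\mathbb E\exp\big(CN^2a^4\delta^d\,\mathcal I(h,h')\big)\le(1-C'c_1^4)^{-1}.$$

For small $c_1$, the total variation distance is at most $\varepsilon/2$.

It remains to separate $f$ from $\mathcal F_{d-1}$. Fix $h$ and a function $f_0$. By orthogonality, each index with $\omega_i\langle f_0,\phi_i\rangle\le0$ contributes at least $a^2\|\phi_i\|^2$ to $\|f-f_0\|^2$. By Hoeffding's inequality, there are at least $m/4$ such indices except with probability $e^{-m/8}$. In that case $\|f-f_0\|\ge2c_3a$ for a constant $c_3>0$.

By Lemma 12 and (3), $\mathcal F_{d-1}$ has a $c_3a$-net of log-cardinality $o(m)$, uniformly in $\sigma$. For large $N$, we thus have $\operatorname{dist}(f,\mathcal F_{d-1})\ge c_3a$ with prior probability at least $1-\varepsilon/2$. Conditioning on this event completes the proof. ∎

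For standard Gaussian noise, $1+\langle f,f'\rangle$ is replaced by $\int e^{ff'}d\mu_\sigma\le1+\langle f,f'\rangle+Ca^4$. Taking $a=c_1(\underline\rho_N\wedge N^{-1/4})$ and using $\|f\|\asymp a$ gives the detection bound stated in Section 4.3.

## 6 Proofs for Section 4

We first construct estimators $\hat f_j\in\mathcal F_j$ whose error on $\mathcal F_j$ is $O(r_N(j))$ with any prescribed probability less than one. For $j=0$, use the clipped sample mean.

For $j\ge1$, minimize $\|\phi\|^2-\frac2N\sum Y_i\phi(X_i)$ over an $r_N(j)$-net from Lemma 12. Its log-cardinality is $O(Nr_N(j)^2)$. If $\phi_*$ is the element nearest to $f$, Bernstein's inequality and a union bound give

$$\|\hat f_j-f\|^2\lesssim r_N(j)^2+r_N(j)\|\hat f_j-\phi_*\|.$$

This implies the claim. Below, we compute these estimators on one half of the sample and the statistics of Section 5.1 on the other.

**Proof of Corollary 6.** Apply Theorem 4 to $\Phi=\hat f_j$, and reject if $\hat E$ exceeds a large multiple of $\rho_N\vee r_N(j)$. Under the null, $\|f-\Phi\|\lesssim r_N(j)$. Under the alternative, $\|f-\Phi\|\ge\rho$. The converse is Theorem 5, since $0\in\mathcal F_j\subset\mathcal F_{d-1}$. ∎

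**Proof of Corollary 7.** Compute an error estimate $\hat E_j$ for each $\hat f_j$. Center the ball at the estimator with the smallest $\hat E_j$, and give it radius $\min_j\hat E_j+C\rho_N$. Coverage and size follow from Theorem 4.

Conversely, under the mixture in Theorem 5, a confidence set contains a function of norm at least $c\underline\rho_N$ with probability at least $1-\varepsilon$. Under $f=0$, this event has probability at least $1-2\varepsilon$. The set also contains zero with probability at least $1-\varepsilon$. ∎

**Proof of Corollary 8.** With $\Phi=\hat f_d$, write

$$\|f\|^2=\|f-\Phi\|^2+2\langle f,\Phi\rangle-\|\Phi\|^2.$$

Estimate the first term by Proposition 11 and the second by a sample mean. By (3), $r_N(d)^2\le\delta^{-d}/N\le K/N$. Hence $\|f-\Phi\|\sqrt{u/N}\lesssim\sqrt{Ku}/N\lesssim\rho_N^2$, which proves the upper bound.

Theorem 5 gives the lower bound $\underline\rho_N^2$. Comparing the constants $\frac12$ and $\frac12+cN^{-1/2}$ gives the lower bound $N^{-1/2}$. ∎

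## 7 Appendix

### 7.1 Proofs for Section 2.1

**Proof of Lemma 2.** (a) We may assume that $\epsilon=d_H(\mathcal M,\mathcal M')$ is small. Take $v\in\mathcal M$ and $v'\in\mathcal M'$ with $|v-v'|\le\epsilon$.

For a unit vector $w\in T_v$, the manifold $\mathcal M$, and hence $\mathcal M'$, contains a point $v+\sqrt\epsilon\,w+O(\epsilon)$. The point of $\mathcal M'$ lies within $O(\epsilon)$ of $v'+T'_{v'}$. Since the dimensions agree, $\|P_v-P'_{v'}\|\lesssim\sqrt\epsilon$.

By the inverse function theorem, $\mathcal M'$ near $v'$ is the graph of a map $\tilde\psi$ over a ball of fixed radius in $T_v$, with $\|\tilde\psi\|_{C^\beta}\lesssim1$. Its points are within $\epsilon$ of $\mathcal M$, so $\|\tilde\psi-\psi_v\|_\infty\lesssim\epsilon$. The interpolation inequality

$$\|\nabla\psi\|_\infty\lesssim\|\psi\|_\infty^{1-1/\beta}\|\psi\|_{C^\beta}^{1/\beta},$$

applied to $\tilde\psi-\psi_v$, gives $\|\nabla\tilde\psi(0)\|\lesssim\epsilon^{1-1/\beta}$. Thus $v+\tilde\psi(0)$ and its tangent projector are within $O(\epsilon^{1-1/\beta})$ of $(v,P_v)$. Now exchange the two manifolds.

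(b) For a fixed small $r$, each manifold is a union of $O(1)$ sets $\Psi([-r,r]^j)$, where $\Psi$ is one of its graph parametrizations. The pairs $(\Psi,\nabla\Psi)$ are bounded in $C^\gamma$. The tangent projector is a Lipschitz function of $\nabla\Psi$, whose singular values are at least one. Apply the Kolmogorov–Tikhomirov theorem to these pairs, and keep one member of the family from each nonempty covering set. ∎

**Proof of Lemma 3.** We use two facts about $x\in\mathcal M(q)$, $v=\pi_{\mathcal M}x$ and $z\in\mathcal M$.

First, $v+(x-v)/q$ lies in $\mathcal M(p)$ for some $p<1$ and projects onto $v$. This gives $2(x-v)\cdot(z-v)\le q|z-v|^2$, and hence

$$|x-z|^2\ge|x-v|^2+(1-q)|z-v|^2.\tag{8}$$

Second, suppose $|z-v|\le(1-q)\tau/8$. Then $|x-z|<p\,\tau_{\mathcal M}(z)$ for $p=(1+q)/2$. The point $x-P_z(x-z)$ therefore belongs to $\mathcal M(p)$ and projects onto $z$. The Lipschitz bound for the projection yields

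$$|z-v|\le\frac2{1-q}\,|P_z(x-z)|.\tag{9}$$

Both claims of the lemma are immediate if $\eta$ is bounded below, so assume it is small. Put $v'=\pi_{\mathcal M'}x$ and choose $z\in\mathcal M$ with $|z-v'|+\|P_z-P'_{v'}\|\le\eta$.

Then $|x-z|\le|x-v|+2\eta$, so (8) gives $|z-v|\lesssim\sqrt\eta$. Since $P'_{v'}(x-v')=0$, we also have $|P_z(x-z)|\lesssim\eta$. Now (9) gives $|z-v|\lesssim\eta$. Thus

$$|v-v'|+\|P_v-P'_{v'}\|\lesssim\eta,$$

which proves the first claim.

Let $\tilde v,\tilde v'$ be the two projections of $\tilde x$. For the second claim we may assume that $|v'-\tilde v'|$ is small, and then so is $|v-\tilde v|$. Apply (9) to $\tilde x$ with $z=v$:

$$|v-\tilde v|\lesssim|P_v(\tilde x-x)|\lesssim|P'_{v'}(\tilde x-x)|+\eta|\tilde x-x|.$$

Finally,

$$|P'_{v'}(\tilde x-x)|=|P'_{v'}(\tilde x-v')-P'_{\tilde v'}(\tilde x-\tilde v')|\lesssim|v'-\tilde v'|.\qquad∎$$

## References

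[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics*, 47, 2019.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *The Annals of Statistics*, 36, 2008.

[3] E. Arias-Castro, B. Pelletier, and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. arXiv:1607.08156.

[4] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *The Annals of Probability*, 26, 1998.

[5] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 23, 1973.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] A. Carpentier and R. Nickl. On signal detection and confidence sets for low rank inference problems. arXiv:1507.03829.

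[8] X. Cheng and Y. Xie. Kernel two-sample tests for manifold data. arXiv:2105.03425.

[9] A. Cloninger and T. Klock. ReLU nets adapt to intrinsic dimensionality beyond the target domain. arXiv:2008.02545. Statement numbers refer to the version with this title; later versions are titled *A deep network construction that adapts to intrinsic dimensionality beyond the domain*.

[10] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

[11] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] Yu. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

[13] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17, 1961.

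[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.

[15] L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 27, 1978.

[16] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *The Annals of Statistics*, 34, 2006.

[17] Y. Wu and M. Maggioni. Conditional regression for the Nonlinear Single-Variable Model. arXiv:2411.09686.

[18] Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
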